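\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hU}{\hat U}
\newcommand{\ind}{\mathbf{1}}

\title{Optimal per-loss reinsurance and investment\\ to minimize drawdowns path by path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we consider an insurer with any number of dependent classes of business, which buys per-loss reinsurance and trades in a Black--Scholes market. In the diffusion approximation, the strategy that minimizes the probability of ruin is known to minimize the probability of drawdown as well. We prove that it is optimal path by path. Its surplus can be coupled with that of any competing strategy so that, unless the competitor is ruined, the optimal path is the competitor's path with some downward excursions erased and the clock changed. Hence one strategy minimizes, in stochastic order, every criterion that is monotone under such erasure, including the number and the depths of the drawdowns. We then remove the diffusion approximation. In the compound Poisson model, the strategy that maximizes the local adjustment coefficient has the same property up to an explicit tolerance and an explicit amount of extra capital. This result is not asymptotic and allows heavy tails. For bounded claims, both quantities equal the largest loss from one event, and an example shows that in general no strategy achieves less than half of this tolerance.
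\end{abstract}

\section{Introduction}\label{sec:1}

A large literature asks how an insurer should use reinsurance and investment to avoid ruin. For diffusion models, the answer goes back to Pestien and Sudderth \cite{PS85}: at each level of the surplus, maximize the ratio of drift to variance. Drawdown, a fall of the surplus to a fraction $\alpha$ of its running maximum, looks like a different problem, because every new maximum raises the barrier. Nevertheless, Angoshtari et al.\ \cite{ABY16a} and Han et al.\ \cite{HLY20,HLY18} found that, over an infinite horizon, the strategy for ruin is optimal for every $\alpha$. Han and Liang \cite{HL20} reached the same conclusion for an insurer that invests and buys per-loss reinsurance for classes of business linked by a common shock, building on the ruin problem of Bai et al.\ \cite{BCZ13}. Each of these drawdown papers solves a Hamilton--Jacobi--Bellman (HJB) equation and observes the coincidence in the solution.

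Two questions remain. The first is why the coincidence occurs and how far it extends. An insurer also cares how many drawdowns it suffers and how deep they are, and it may judge them by a quantile or an expected shortfall. Dynamic programming needs new state variables for each such criterion. The closest general result is that of B\"auerle and Bayraktar \cite{BB14}, who showed that, after time changes, the Pestien--Sudderth process lies above every other controlled process. However, a higher path may have larger drawdowns. Their conclusion on drawdown requires the best ratio of drift to variance to be independent of the surplus, which fails once the surplus earns interest.

The second question is whether the coincidence says anything about the compound Poisson model, for which the diffusion is only a substitute. Azcue et al.\ \cite{ALMY23} considered one class with light-tailed claims and without interest or investment. For a fixed $\alpha$, they showed that the strategy from the diffusion model is asymptotically optimal as claims become small and frequent.

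In this paper, we answer both questions in the model of Han and Liang \cite{HL20}, with any number of classes, any dependence between their claims, and different safety loadings. There are three main contributions. Firstly, in the diffusion model, the optimal path can be obtained from any surviving competitor's path by erasing downward excursions (Theorem \ref{thm:diff}). Every drawdown of the optimal insurer is then also suffered by the competitor, from the same peak to the same trough and in the same order. This solves at once every control problem whose criterion is monotone under erasure. Secondly, in the compound Poisson model, we give one strategy with the same property up to explicit errors (Theorem \ref{thm:cp}). For instance, if no event costs more than $K$, then with extra capital $K/(1-\alpha)$ this strategy has stochastically fewer $\alpha$-drawdowns than every admissible strategy. Without extra capital, its probability of drawdown exceeds the minimum by at most
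\[
\frac{K}{(1-\alpha)(u-\alpha m)},
\]
where $u$ is the surplus and $m$ is its past maximum, whatever the other parameters are (Corollary \ref{cor:bounds}). Thirdly, we show that exact pathwise optimality can fail for every strategy when there are jumps, and that our tolerance is best possible up to a factor of two (Proposition \ref{prop:sharp}).

In place of a verification theorem, we use a comparison theorem for processes without upward jumps. One half of it embeds a submartingale in Brownian motion, and is a variant of the embeddings of Skorokhod and Monroe \cite{M72}. The other half goes in the opposite direction and extracts a Brownian path from an arbitrary supermartingale. To our knowledge, this half and its use in control are new. The idea that erasing excursions changes a drift comes from the pruning of random trees; see Abraham and Serlet \cite{AS02}, Abraham et al.\ \cite{ADV10} and, for adapted pruning, Berestycki et al.\ \cite{BFF18}. Those papers prune the tree of a given Brownian motion or L\'evy process, whereas we must prune a process whose law is chosen by a controller. Local adjustment coefficients were used to bound uncontrolled ruin probabilities by Asmussen and Nielsen \cite{AN95}, and the adjustment coefficient was maximized over investment strategies by Gaier et al.\ \cite{GGS03}.

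Section \ref{sec:2} describes the model and the order on paths, and Section \ref{sec:3} proves the comparison theorem. Section \ref{sec:4} constructs the strategy and proves the main results. Section \ref{sec:5} discusses their sharpness. Section \ref{sec:6} gives the form of the treaties and a numerical example, and Section \ref{sec:7} concludes.

\section{Model and problem formulation}\label{sec:2}

The insurer has $n\ge1$ classes of business. Loss events form a Poisson random measure $\mathcal N(dt,dx)$ with intensity $dt\,\Pi(dx)$, where $\Pi$ is a finite nonzero measure on $\R_+^n\setminus\{0\}$. An event $x=(x_1,\dots,x_n)$ causes the claim $x_l$ in class $l$. The \emph{common shock model} of \cite{BCZ13,HL20} is the following special case. Class $l$ alone is hit at rate $\lambda_l>0$, all classes are hit together at rate $\lambda$, and the claim sizes $C_1,\dots,C_n$ are independent.

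A \emph{treaty} is a vector $\mH=(\mH_1,\dots,\mH_n)$ of Borel functions with $0\le\mH_l(z)\le z$. We write $\mH(x)=\sum_l\mH_l(x_l)$ for the retained loss, $I_l=x_l-\mH_l(x_l)$ for the ceded claims, and $|x|=\sum_lx_l$. The reinsurance premium rate is
\begin{equation}\label{eq:prem}
\delta(\mH)=\int\Big\{\sum_{l=1}^n\big[(1+\eta_l)I_l+\Lambda_lI_l^2\big]+\Lambda\Big(\sum_{l=1}^nI_l\Big)^2\Big\}\,d\Pi,
\end{equation}
with $\eta_l,\Lambda_l,\Lambda\ge0$. This contains the expected value principle and both variance principles of \cite{HL20}. Let $c$ be the insurer's premium rate. We assume that $c<\delta(\mathbf0)<\infty$ and put $\kappa=\delta(\mathbf0)-c$. Under the expected value principle, the claims need only have finite means.

The risk-free rate is $r>0$, and the risky asset has drift $\mu>r$ and volatility $\sigma>0$. If the amount $\pi_t$ is held in the risky asset, the surplus in the \emph{compound Poisson model} satisfies
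\begin{equation}\label{eq:U}
dU_t=\big[rU_t+(\mu-r)\pi_t+c-\delta(\mH_t)\big]dt+\sigma\pi_t\,dW_t-\int\mH_t(x)\,\mathcal N(dt,dx).
\end{equation}
In the \emph{diffusion model}, it satisfies
\begin{equation}\label{eq:Uhat}
d\hU_t=\Big[r\hU_t+(\mu-r)\pi_t+c-\delta(\mH_t)-\int\mH_t\,d\Pi\Big]dt+\sigma\pi_t\,dW_t+\Big(\int\mH_t^2\,d\Pi\Big)^{1/2}dB_t.
\end{equation}
Here $W$ and $B$ are independent Brownian motions.

\begin{definition}
A strategy $\nu=(\mH_t,\pi_t)_{t\ge0}$ is \emph{admissible} if
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i)] it is predictable, jointly with the claim size, for some filtration $\{\mF_t\}$ that satisfies the usual conditions and for which the driving processes are Brownian and Poisson;
\item[(ii)] each $\mH_t$ is a treaty;
\item[(iii)] $\pi_t^2$, and in the diffusion model also $\int\mH_t^2\,d\Pi$, is almost surely locally integrable in $t$.
\end{itemize}
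\end{definition}

Thus a strategy may use the whole past and may randomize. At the \emph{safe level} $u_s=\kappa/r$, interest pays for full reinsurance and no further risk need be taken. We therefore stop every surplus process when it leaves $(0,u_s)$. Reaching $(-\infty,0]$ is \emph{ruin}.

Next we define the order in which paths are compared. Let $\D$ be the set of c\`adl\`ag functions $w:[0,\infty]\to\R$ that have no upward jumps and are continuous at $\infty$. It is a closed subset of the Skorokhod space over the compact interval $[0,\infty]$, and hence a Polish space. Every $w\in\D$ attains its minimum. We write
\[
\bar w[t,t']=\sup_{t\le t''\le t'}w(t''),\qquad \bar w(t)=\bar w[0,t].
\]

\begin{definition}\label{def:order}
Let $v,w\in\D$ and $K,\eps\ge0$. We write $v\preceq_{K,\eps}w$ if there is a non-decreasing map $\theta:[0,\infty]\to[0,\infty]$ with $\theta(0)=0$ such that, for all $t\le t'$,
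\begin{equation}\label{eq:order}
-\eps\le\bar w[\theta(t),\theta(t')]-\bar v[t,t']\le K+\eps,\qquad |\bar w(\theta(t))-\bar v(t)|\le\eps .
\end{equation}
We write $v\preceq_Kw$ if this holds for every $\eps>0$, and we call $K$ the \emph{tolerance}. We write $v\preceq w$ for $v\preceq_0w$.
\end{definition}

Taking $t=t'$ shows that, up to $\eps$, the value $v(t)$ lies between $w(\theta(t))-K$ and $w(\theta(t))$, while the running maxima agree. Composing the maps $\theta$ shows that $v\preceq z\preceq_Kw$ implies $v\preceq_Kw$.

\begin{remark}
Suppose that $w(t_1)=w(t_2)=\bar w[t_1,t_2]$, so that $w$ makes a downward excursion on $[t_1,t_2]$. Deleting this interval gives a path $v\preceq w$. Conversely, let $v\preceq w$ be continuous paths. By Helly's selection theorem, \eqref{eq:order} holds for some $\theta$ with $K=\eps=0$. Then $v=w\circ\theta$, and at a jump of $\theta$ we have $w(\theta(t-))=w(\theta(t+))=\bar w[\theta(t-),\theta(t+)]$. Hence $v$ is obtained from $w|_{[0,\theta(\infty)]}$ by erasing downward excursions and changing the clock.
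\end{remark}

\begin{definition}
A Borel map $F:\D\to[-\infty,\infty]$ is a \emph{drawdown criterion} if $F(v)\le F(w)$ whenever $v\preceq w$ or $\min w\le0$.
\end{definition}

The second condition says that ruin is the worst outcome.

\begin{example}\label{ex:crit}
Let $f_j$, $j\ge1$, be arbitrary lower semicontinuous functions. Put $F(w)=\infty$ if $\min w\le0$, and otherwise
\[
F(w)=\sup_{j\ge1}\ \sup_{t_1\le\dots\le t_j}f_j\big(w(t_1),\bar w(t_1),\dots,w(t_j),\bar w(t_j)\big).
\]
Rational times suffice in the supremum, so $F$ is Borel. Letting $\eps\to0$ in \eqref{eq:order} shows that $F$ is a drawdown criterion. For $\alpha\in[0,1)$, this covers:
\begin{itemize}\setlength{\itemsep}{0pt}
\item the largest absolute or relative drawdown, and the sum of the $j$ largest non-overlapping losses from peak to trough;
\item the number of passages from above one given level to below another;
\item the number $N_\alpha(w)$ of $\alpha$-drawdowns, that is, the supremum of those $j$ for which there are $t_1\le\dots\le t_{2j}$ with $w(t_{2i})<\alpha w(t_{2i-1})$ for all $i$;
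\item the number $Q_\alpha(w)$ of distinct values taken by $\bar w(t)$ at times when $w(t)<\alpha\bar w(t)$.
\end{itemize}
The last two are relative versions of the counts without and with recovery in Landriault et al.\ \cite{LLZ15}. A non-decreasing Borel function of several drawdown criteria is again a drawdown criterion.
\end{example}

Our aim is to minimize all drawdown criteria with one strategy. We also compute two value functions. For initial surplus $u<u_s$ and past maximum $m$ with $\alpha m<u\le m$, let $\tau_\alpha=\inf\{t:U_t\le\alpha(m\vee\bar U(t))\}$, and put
\begin{equation}\label{eq:phi}
\phi(u,m)=\inf_\nu\pr(\tau_\alpha<\infty),\qquad \phi_j(u)=\inf_\nu\pr\big(Q_\alpha(U)\ge j\big),\quad j\ge1,
\end{equation}
with $\hU$ in place of $U$ in the diffusion model. The first is the value function of \cite{HL20}. The second is the least probability of ruin or at least $j$ separate drawdowns.

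\section{Comparison theorem}\label{sec:3}

This section does not use the insurance model. Fix $u<b$ and an increasing homeomorphism $s:(-\infty,b]\to(-\infty,0]$. Let $\beta$ be a Brownian motion started at $s(u)$, let $T^\beta$ be its hitting time of $0$, and define
\begin{equation}\label{eq:Z}
Z_t=s^{-1}(\beta_{t\wedge T^\beta}).
\end{equation}

\begin{theorem}[Comparison Theorem]\label{thm:comp}
Let $K\ge0$. Let $X$ and $Y$ be adapted processes with paths in $\D$, bounded above by $b$, with $X_0=Y_0=u$. They may be defined on different filtered spaces, which satisfy the usual conditions. Suppose that
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i)] $s(Y)$ is a submartingale;
\item[(ii)] the process
\begin{equation}\label{eq:S}
S_t=s(X_t)+\sum_{0<t'\le t}\big(s(X_{t'-}-K)-s(X_{t'})\big)^+
\end{equation}
is a supermartingale that is bounded below by a constant.
\end{itemize}
Then $Y$, $Z$ and $X$ can be coupled so that $Y\preceq Z$ almost surely, and $Z\preceq_KX$ almost surely on $\{X_\infty=b\}$.
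\end{theorem}

The sum in \eqref{eq:S} refunds the part of each jump of $X$ that exceeds $K$. It vanishes if there are no such jumps. The proof rests on three lemmas, in which $\eps>0$ is fixed. The first is a form of Skorokhod's embedding.

\begin{lemma}\label{lem:embed}
Let $z_0=u,z_1,z_2,\ldots\le b$ be random variables such that $s(z_j)$ is a submartingale and $z_{j+1}\le z_j+\eps$. On an extension of the probability space, there are a copy of $Z$ and finite times $0=\rho_0\le\rho_1\le\cdots$ such that
\[
Z_{\rho_j}=z_j,\qquad Z\le z_j+\eps\ \text{ on }[\rho_j,\rho_{j+1}].
\]
If $s(z_j)$ is a martingale and $z_{j+1}\ge z_j-K'$ for a constant $K'\ge0$, then also $Z\ge z_j-K'$ on $[\rho_j,\rho_{j+1}]$.
\end{lemma}

\begin{proof}
By the transfer theorem \cite[Theorem 6.10]{K02}, it suffices to construct $\beta$ and the times so that $(\beta_{\rho_j})_j$ has the law of $(s(z_j))_j$. Suppose that $\rho_0,\dots,\rho_j$ have been constructed. Consider the conditional law of $s(z_{j+1})-s(z_j)$ given the values obtained so far, and let $d\ge0$ be its mean. After subtracting $d$, this law is a mixture of centered laws with at most two atoms, and the mixture depends measurably on the law \cite[Lemma 14.4]{K02}. Draw such atoms $a\le0\le a'$ by independent randomization. Run $\beta$ until $\beta-\beta_{\rho_j}$ hits $\{a,a'\}$, and then until it first stands $d$ above the point so reached. Call the resulting finite time $\rho_{j+1}$.

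By the strong Markov property, the increment has the required law. On $[\rho_j,\rho_{j+1}]$ we have $\beta\le s(z_j)+a'+d\le s((z_j+\eps)\wedge b)$. In the martingale case $d=0$, so also $\beta\ge s(z_j)+a\ge s(z_j-K')$. Finally, $\beta\le0$ on $[0,\rho_j]$, and Brownian motion exceeds $0$ immediately after $T^\beta$. Hence $\rho_j\le T^\beta$, and the bounds hold for $Z$.
\end{proof}

\begin{lemma}\label{lem:Y}
Under condition (i), there is a coupling with $Y\preceq_{0,2\eps}Z$.
\end{lemma}

\begin{proof}
Let $T_0=0$ and $T_{j+1}=\inf\{t\ge T_j:|Y_t-Y_{T_j}|\ge\eps\}$, where $\inf\emptyset=\infty$. Since $Y\in\D$, only finitely many $T_j$ are finite. Put $z_j=Y_{T_j}$. Optional sampling of the non-positive submartingale $s(Y)$ shows that $s(z_j)$ is a submartingale. Also $z_{j+1}\le z_j+\eps$, because there are no upward jumps. Apply Lemma \ref{lem:embed}.

Let $j(t)$ be the largest $j$ for which $T_j$ is finite and $T_j\le t$, and put $\theta(t)=\rho_{j(t)}$. For $t\le t'$, let $z^*=\max\{z_j:j(t)\le j\le j(t')\}$. Then
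\[
|\bar Y[t,t']-z^*|\le\eps,\qquad z^*\le\bar Z[\theta(t),\theta(t')]\le z^*+\eps .
\]
This gives the first condition in \eqref{eq:order}, and the case $t=0$ gives the second.
\end{proof}

The next lemma is the main step. We turn $s(X)$ into a martingale by forgiving a fraction of each loss. We then wait until $X$ has recovered the forgiven amount, and erase the waiting period.

\begin{lemma}\label{lem:X}
Under condition (ii), there is a coupling with $Z\preceq_{K,2\eps}X$ on $\{X_\infty=b\}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a martingale sampled from $X$.} We construct stopping times $T_j$ and $\mF_{T_j}$-measurable variables $z_j\le b$ with $X_{T_j}=z_j$ on $\{T_j<\infty\}$. Start with $T_0=0$ and $z_0=u$. On $\{T_j=\infty\}$, put $T_{j+1}=\infty$ and $z_{j+1}=z_j$. On $\{T_j<\infty\}$, define
\[
T_j'=\inf\{t\ge T_j:|X_t-z_j|\ge\eps\},\qquad D_j=s\big(X_{T_j'}\vee(z_j-K-\eps)\big)-s(z_j).
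\]
We have $X_{T_j'-}\ge z_j-\eps$, and the terms of the sum in \eqref{eq:S} are non-negative. Therefore $D_j\le S_{T_j'}-S_{T_j}$, also when $T_j'=\infty$. Optional sampling gives $\E[D_j\mid\mF_{T_j}]\le0$, so that
\[
\gamma_j=\frac{\E[D_j^+\mid\mF_{T_j}]}{\E[D_j^-\mid\mF_{T_j}]}\in[0,1],
\]
where $0/0=0$. Define $z_{j+1}$ and $T_{j+1}$ by
\[
s(z_{j+1})=s(z_j)+D_j^+-\gamma_jD_j^-,\qquad T_{j+1}=\inf\{t\ge T_j':X_t\ge z_{j+1}\}.
\]
Then $(s(z_j),\mF_{T_j})$ is a martingale, and
\[
z_j-K-\eps\le z_{j+1}\le(z_j+\eps)\wedge b .
\]
Moreover, $X_{T_j'}\le z_{j+1}$, with equality if $D_j\ge0$. As $X$ has no upward jumps, it follows that $X\le z_{j+1}$ on $[T_j',T_{j+1}]$, and that $X_{T_{j+1}}=z_{j+1}$ if $T_{j+1}<\infty$. This completes the induction and shows that, on $\{T_j<\infty\}$,
\begin{equation}\label{eq:Xbound}
X\le z_j+\eps\quad\text{on }[T_j,T_{j+1}].
\end{equation}

\emph{Step 2: the martingale reaches $b$ if $X$ does.} Whenever $T_{j+1}$ is finite, $X$ oscillates by at least $\eps$ on $[T_j,T_{j+1}]$. Since $X\in\D$, there is an index $j$ with $T_j<\infty=T_{j+1}$. By Step 1, $X_\infty\le z_{j+1}\le b$. Hence, on $\{X_\infty=b\}$, there is a first index $J$ with $z_J=b$. On this event, $T_j<\infty$ for $j<J$, and $X_{T_j}=z_j$ for $j\le J$.

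\emph{Step 3: the time change.} Apply Lemma \ref{lem:embed} with $K'=K+\eps$, and work on $\{X_\infty=b\}$. There $Z=b$ from time $\rho_J$ on. Put $j(0)=0$ and $j(t)=\max\{j\le J:\rho_j<t\}$ for $t>0$, and let $\theta(t)=T_{j(t)}$. For $t\le t'$, let $z^*=\max\{z_j:j(t)\le j\le j(t')\}$. By \eqref{eq:Xbound},
\[
z^*\le\bar X[\theta(t),\theta(t')]\le z^*+\eps .
\]
We have $Z_t\ge z_{j(t)}-K-\eps$, and $\rho_j\in[t,t']$ for $j(t)<j\le j(t')$. Therefore
\[
z^*-K-\eps\le\bar Z[t,t']\le z^*+\eps .
\]
If $t=0$, the last lower bound improves to $z^*$, because $Z_0=z_0$. Both conditions in \eqref{eq:order} follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
Let $d_K(v,w)=\inf\{\eps:v\preceq_{K,\eps}w\}$. This number is unchanged when either path is composed with an increasing homeomorphism of $[0,\infty]$, and it is $1$-Lipschitz in each path for the uniform norm. Hence $d_K$ is continuous on $\D\times\D$. The map $w\mapsto w(\infty)$ is also continuous.

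Glue the couplings of Lemmas \ref{lem:Y} and \ref{lem:X} along $Z$ to obtain a law $\pr_\eps$ of $(Y,Z,X)$ on $\D^3$. The marginals do not depend on $\eps$, so these laws are tight. Let $\pr_0$ be a weak limit along a sequence $\eps\to0$. It has the same marginals. For $a>0$, the portmanteau theorem for open sets gives $\pr_0(d_0(Y,Z)>a)=0$ and
\[
\pr_0\big(d_K(Z,X)>a,\ X_\infty>b-a\big)\le\pr(b-a<X_\infty<b).
\]
Letting $a\downarrow0$ proves the theorem.
\end{proof}

For continuous processes, we obtain a pathwise form of the Pestien--Sudderth principle for general one-dimensional control problems.

\begin{corollary}\label{cor:PS}
Let $\varrho$ be a bounded Borel function on $[0,b]$. Let $X$ and $Y$ be It\^o processes that start at $u\in(0,b)$ and are stopped on leaving $(0,b)$. Suppose that their drifts and volatilities satisfy $\mu^X_t\le\varrho(X_t)(\sigma^X_t)^2$ and $\mu^Y_t\ge\varrho(Y_t)(\sigma^Y_t)^2$. Then there is a coupling with $Y\preceq X$ on $\{X_\infty=b\}$.
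\end{corollary}

\begin{proof}
Extend $\varrho$ by $0$, and define $s$ by $s'(y)=\exp(-2\int_0^y\varrho)$ and $s(b)=0$. By the It\^o--Tanaka and occupation time formulas, $s(X)$ is a bounded supermartingale and $s(Y)$ is a bounded submartingale. Both converge, so the paths lie in $\D$. Apply Theorem \ref{thm:comp} with $K=0$.
\end{proof}

\section{Optimal strategy and value function}\label{sec:4}

The strategy is constructed in the same way in the two models. For $\vartheta>0$ and $h\ge0$, put
\[
e_\vartheta(h)=\frac{e^{\vartheta h}-1}{\vartheta}\ \text{ in model \eqref{eq:U}},\qquad e_\vartheta(h)=h+\frac{\vartheta h^2}2\ \text{ in model \eqref{eq:Uhat}}.
\]
All the objects below depend on this choice. Define
\begin{align*}
G(\vartheta,\mH)&=\delta(\mH)+\int e_\vartheta(\mH(x))\,\Pi(dx),\\
\Psi(\vartheta,\mH,\pi)&=G(\vartheta,\mH)-c-(\mu-r)\pi+\tfrac12\vartheta\sigma^2\pi^2,
\end{align*}
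and, with $\Delta=(\mu-r)^2/(2\sigma^2)$,
\begin{equation}\label{eq:g}
g(\vartheta)=\inf_{\mH,\pi}\Psi(\vartheta,\mH,\pi)=\inf_\mH G(\vartheta,\mH)-c-\frac\Delta\vartheta .
\end{equation}

\begin{lemma}\label{lem:static}
For each $\vartheta>0$, the function $G(\vartheta,\cdot)$ has a minimizer $\mH^\vartheta$, and the retained loss $\mH^\vartheta(x)$ is unique $\Pi$-almost everywhere. The minimizers can be chosen jointly Borel in $\vartheta$ and the claim size. The function $g$ is an increasing homeomorphism from $(0,\infty)$ onto $(-\infty,\kappa)$.
\end{lemma}

\begin{proof}
Let $\Pi_l$ be the marginals of $\Pi$. The treaties form a closed, convex and uniformly integrable subset of the separable space $\prod_lL^1(\Pi_l)$. This set is therefore compact and metrizable in the weak topology. The function $G(\vartheta,\cdot)$ is convex and, by Fatou's lemma, lower semicontinuous in norm. Hence it is weakly lower semicontinuous. Since $G$ is non-decreasing and left-continuous in $\vartheta$, it is jointly lower semicontinuous. The minimum of such a function over a compact metrizable variable is attained by a Borel selector \cite[Proposition 7.33]{BS78}, and a Borel map into a separable $L^1$ space has a jointly Borel version. Uniqueness follows from the strict convexity of $e_\vartheta$.

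The function $(t,h)\mapsto e_{1/t}(h)$ is jointly convex. Thus $t\mapsto\min_\mH G(1/t,\mH)$ is convex on $(0,\infty)$. It takes values in $[0,\delta(\mathbf0)]$, so it is continuous. By \eqref{eq:g}, $g$ is continuous and strictly increasing, and $g(0+)=-\infty$. Finally,
\begin{equation}\label{eq:H2}
\frac\vartheta2\int(\mH^\vartheta)^2\,d\Pi\le G(\vartheta,\mH^\vartheta)\le\delta(\mathbf0).
\end{equation}
Hence $\mH^\vartheta\to0$ in $\Pi$-measure as $\vartheta\to\infty$. Dominated convergence gives $\delta(\mH^\vartheta)\to\delta(\mathbf0)$, and so $g(\vartheta)\to\kappa$.
\end{proof}

For $y<u_s$, let $R(y)=g^{-1}(ry)$. This function is positive, continuous and increasing. The equation $\Psi(\vartheta,\mH,\pi)=ry$ is Lundberg's equation for the surplus with its coefficients frozen at the level $y$. Thus $R(y)$ is the largest local adjustment coefficient available at $y$. Our strategy $\nu^*$ uses, when the surplus just before the current time is $y$, the controls
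\begin{equation}\label{eq:star}
\mH^*(y)=\mH^{R(y)},\qquad \pi^*(y)=\frac{\mu-r}{\sigma^2R(y)} .
\end{equation}
They attain the minimum in \eqref{eq:g} at $\vartheta=R(y)$. They depend neither on $\alpha$ nor on the running maximum.

By \eqref{eq:H2}, the drift and volatility under $\nu^*$ are bounded on $[0,u_s)$, and the volatility is bounded away from zero on compact subsets. Hence \eqref{eq:Uhat} has a weak solution, unique in law, up to the exit from $(0,u_s)$ \cite[Section 5.5]{KS91}. For \eqref{eq:U}, we use this result between the loss events and concatenate. Thus $\nu^*$ is admissible. We denote its surplus, started from $u$, by $U^{*,u}$ or $\hU^{*,u}$.

From now on, we take $b=u_s$ and
\begin{equation}\label{eq:s}
s(y)=-\int_y^{u_s}\exp\Big\{-\int_0^zR(z')\,dz'\Big\}\,dz,\qquad y\le u_s .
\end{equation}
This is a concave increasing homeomorphism onto $(-\infty,0]$, and $s''=-Rs'$ on $(-\infty,u_s)$. Let $Z^u$ be the process \eqref{eq:Z} started from $u$.

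To handle large claims, choose levels $K_1,\dots,K_n>0$ and put
\begin{equation}\label{eq:K}
K=\operatorname*{ess\,sup}_{\Pi}\sum_{l=1}^n(x_l\wedge K_l),\qquad
\chi=\sum_{l=1}^n\int\big(1+\eta_l+2\Lambda_lx_l+2\Lambda|x|\big)(x_l-K_l)^+\,d\Pi .
\end{equation}
For a treaty $\mH$, let $\tilde\mH_l=\mH_l\wedge K_l$. This change raises $I_l$ by at most $(x_l-K_l)^+$. By \eqref{eq:prem},
\begin{equation}\label{eq:trunc}
\tilde\mH(x)\le\mH(x)\wedge K\quad\Pi\text{-a.e.},\qquad \delta(\tilde\mH)\le\delta(\mH)+\chi .
\end{equation}
We have $\chi\to0$ as all $K_l\to\infty$. If the claims are bounded, we can take $\chi=0$, and then $K$ is the largest possible loss from one event.

The next lemma extends Lemma 3.1 of \cite{HL20} to both models.

\begin{lemma}\label{lem:exit}
Let $0<b'<u_s$. Under any admissible strategy, the surplus almost surely leaves $(0,b')$ in finite time.
\end{lemma}

\begin{proof}
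Choose the levels $K_l$ and then $\vartheta$ so large that $g(\vartheta)>rb'+\chi$. The function $f(y)=\exp\{-\vartheta(y\vee(-K))\}$ is bounded and non-increasing. For $y>0$, \eqref{eq:trunc} gives $f(y-\mH(x))\ge f(y)e^{\vartheta\tilde\mH(x)}$. Hence, at a level $y\in(0,b')$, the generator of \eqref{eq:U} applied to $f$ is at least
\[
\vartheta f(y)\big[\Psi(\vartheta,\tilde\mH,\pi)-\chi-ry\big]\ge\vartheta e^{-\vartheta b'}\big[g(\vartheta)-\chi-rb'\big]>0 .
\]
For \eqref{eq:Uhat}, it equals $\vartheta f(y)[\Psi(\vartheta,\mH,\pi)-ry]$, which has the same lower bound. Since $f$ is bounded, It\^o's formula and localization show that the exit time has finite mean.
\end{proof}

We also record the law of the drawdowns of $Z^u$. For $\alpha m<u<u_s$, put
\begin{equation}\label{eq:L}
L_\alpha(u,m)=\int_u^{u_s}\frac{s'(y)\,dy}{s(y)-s(\alpha(m\vee y))},
\end{equation}
and put $L_\alpha(u,m)=0$ for $u\ge u_s$. Define
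\begin{equation}\label{eq:Phi}
\Phi(u,m)=1-e^{-L_\alpha(u,m)},\qquad
\Phi_j(u)=1-e^{-L_\alpha(u,u)}\sum_{i=0}^{j-1}\frac{\big(L_\alpha(u,u)-L_0(u,u)\big)^i}{i!}.
\end{equation}

\begin{lemma}\label{lem:Z}
The probability of drawdown of $Z^u$ with past maximum $m$ is $\Phi(u,m)$, and $\pr(Q_\alpha(Z^u)\ge j)=\Phi_j(u)$.
\end{lemma}

\begin{proof}
The excursions of Brownian motion below its maximum, indexed by the value of the maximum, form a Poisson point process. Those of depth greater than $d$ occur at rate $1/d$ \cite[Chapter XII]{RY99}. Hence the number of excursions of $Z^u$ that contain a drawdown is Poisson with mean $L_\alpha(u,m)$. This gives the first formula, which is due to Lehoczky \cite{L77}. For $m=u$, these excursions split into those that reach $0$ and those that do not. The two counts are independent and Poisson, with means $L_0(u,u)$ and $L_\alpha(u,u)-L_0(u,u)$. We have $Q_\alpha<j$ exactly when the first is zero and the second is less than $j$.
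\end{proof}

\subsection{The diffusion model}

\begin{theorem}\label{thm:diff}
Let $u\in(0,u_s)$, and let $\hU$ be the surplus \eqref{eq:Uhat} under any admissible strategy $\nu$, started from $u$.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i)] There is a coupling such that $\hU^{*,u}\preceq\hU$ almost surely on the event that $\hU$ is not ruined.
\item[(ii)] In this coupling, almost surely, $F(\hU^{*,u})\le F(\hU)$ for all drawdown criteria $F$. Moreover, $F(\hU^{*,u})$ has the law of $F(Z^u)$. In particular, $\phi=\Phi$ and $\phi_j=\Phi_j$ for all $j$ and $\alpha$, and $\nu^*$ attains all these values.
\item[(iii)] If $\nu$ minimizes the probability of ruin, then its investment and retained loss agree with \eqref{eq:star} almost everywhere before the exit from $(0,u_s)$.
\end{itemize}
\end{theorem}

\begin{proof}
By It\^o's formula, the drift of $s(\hU)$ at a level $y\in(0,u_s)$ is
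\begin{equation}\label{eq:drift}
s'(y)\big[ry-\Psi(R(y),\mH,\pi)\big]\le s'(y)\big[ry-g(R(y))\big]=0,
\end{equation}
with equality under $\nu^*$. Stop at $b'<u_s$ and let $b'\uparrow u_s$. It follows that $s(\hU)$ is a bounded supermartingale and $s(\hU^{*,u})$ is a bounded martingale. Both converge, so the paths lie in $\D$. If $\hU$ is not ruined, it reaches every $b'\in(u,u_s)$ by Lemma \ref{lem:exit}, and therefore $\hU_\infty=u_s$.

Theorem \ref{thm:comp} with $K=0$ gives a coupling in which $\hU^{*,u}\preceq Z^u$, and $Z^u\preceq\hU$ unless $\hU$ is ruined. This proves (i). It also gives $F(\hU^{*,u})\le F(Z^u)\le F(\hU)$ for all $F$. Taking $\nu=\nu^*$ shows that the first two variables have the same law. Up to a null set, the event $\{\tau_\alpha<\infty\}$ equals
\[
\Big\{\min_{t\in[0,\infty]}\big[w(t)-\alpha(m\vee\bar w(t))\big]\le0\Big\}\quad\text{with }w=\hU,
\]
because on survival the bracket is positive at $t=\infty$. Its indicator is a drawdown criterion by Example \ref{ex:crit}. Lemma \ref{lem:Z} now completes the proof of (ii).

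Finally, $\E s(\hU_\infty)=s(0)\,\pr(\text{ruin})$. If $\nu$ has the same probability of ruin as $\nu^*$, then $\E s(\hU_\infty)=s(u)$, so $s(\hU)$ is a martingale. Equality then holds in \eqref{eq:drift} almost everywhere, and (iii) follows from Lemma \ref{lem:static}.
\end{proof}

\begin{remark}
By (ii), $\nu^*$ minimizes every monotone law-invariant risk measure of every drawdown criterion, such as a quantile or the expected shortfall of the largest drawdown. No time consistency of the objective is needed.
\end{remark}

\subsection{The compound Poisson model}

In this subsection, $R$, $s$, $\nu^*$, $Z^u$, $\Phi$ and $\Phi_j$ are built from $e_\vartheta(h)=(e^{\vartheta h}-1)/\vartheta$.

\begin{theorem}\label{thm:cp}
Let $K$ and $\chi$ be given by \eqref{eq:K}, and let $k\ge K+\chi/r$.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i)] For every $u\in(0,u_s)$, there is a coupling with $U^{*,u}\preceq Z^u$ almost surely.
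\item[(ii)] Let $0<u<u_s-k$. Let $U$ be the surplus \eqref{eq:U} under any admissible strategy, started from $u$ and stopped on leaving $(0,u_s-k)$. There is a coupling such that, almost surely on the event that $U$ is not ruined,
\[
U^{*,u+k}\ \preceq\ Z^{u+k}\ \preceq_K\ U+k,
\]
and neither $U^{*,u+k}$ nor $Z^{u+k}$ is ruined.
\item[(iii)] If also $k\ge K/(1-\alpha)$, then in this coupling, almost surely, for all $\alpha'\in[0,\alpha]$,
\[
N_{\alpha'}(U^{*,u+k})\le N_{\alpha'}(Z^{u+k})\le N_{\alpha'}(U),\qquad
Q_{\alpha'}(U^{*,u+k})\le Q_{\alpha'}(Z^{u+k})\le Q_{\alpha'}(U).
\]
\end{itemize}
\end{theorem}

The strategy $\nu^*$ does not depend on the levels $K_l$ or on $k$, and the competitor may retain claims of any size. Letting the competitor continue beyond $u_s-k$ can only increase its counts in (iii).

\begin{proof}
By \eqref{eq:s}, for $y<u_s$ and $h\ge0$,
\[
s(y)-s(y-h)=s'(y)\int_0^h\exp\Big\{\int_{y-z}^yR(z')\,dz'\Big\}\,dz .
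\]
Since $R$ is increasing, this gives
\begin{align}
s(y)-s(y-h)&\le s'(y)\,e_{R(y)}(h) &&\text{for }h\ge0,\label{eq:up}\\
s(y)-s(y-h)&\ge s'(y)\,e_{R(y-K)}(h) &&\text{for }0\le h\le K.\label{eq:low}
\end{align}

Let $Y$ be the surplus under $\nu^*$, from any initial value. By It\^o's formula and \eqref{eq:up}, the drift of $s(Y)$ at the level $y$, including the compensator of its jumps, is finite and at least
\[
s'(y)\big[ry-\Psi(R(y),\mH^*(y),\pi^*(y))\big]=0 .
\]

Next let $X=U+k$, and define $S$ by \eqref{eq:S}. Suppose that $X$ is at the level $y$, so that $U$ is at $y-k$. An event $x$ changes $S$ by $s(y-(\mH(x)\wedge K))-s(y)$. Hence the drift of $S$ is
\[
s'(y)\Big[r(y-k)+(\mu-r)\pi+c-\delta(\mH)-\tfrac12R(y)\sigma^2\pi^2\Big]-\int\Big[s(y)-s\big(y-(\mH(x)\wedge K)\big)\Big]\Pi(dx).
\]
Put $\vartheta=R(y-K)\le R(y)$. By \eqref{eq:trunc} and \eqref{eq:low}, this drift is at most
\[
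s'(y)\big[r(y-k)+\chi-\Psi(\vartheta,\tilde\mH,\pi)\big]\le s'(y)\big[r(y-k)+\chi-r(y-K)\big]\le0 .
\]

Thus, up to the first passage of any level $b'<u_s$, the process $s(Y)$ is a local submartingale and $S$ is a local supermartingale. If these passage times have a finite limit as $b'\uparrow u_s$, then almost surely no loss event occurs at this predictable time. The process is then at $u_s$, where it is stopped. We also have $s(Y)\le0$ and $S\ge s(k-K)$. The latter bound holds at the time of ruin because of the sum in \eqref{eq:S}. By Fatou's lemma, $s(Y)$ is a submartingale and $S$ is a supermartingale.

The non-positive submartingale $s(Y)$ has a finite limit, so $Y$ has paths in $\D$. Theorem \ref{thm:comp}, with a constant process in the role of $X$, proves (i). By Lemma \ref{lem:exit}, $U$ is stopped in finite time. Hence $X=U+k$ has paths in $\D$, and $X_\infty=u_s$ unless $U$ is ruined. Theorem \ref{thm:comp} gives the coupling in (ii). If $U$ is not ruined, then
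\[
\min U^{*,u+k}\ge\min Z^{u+k}\ge\min U+k-K>0 .
\]

In (iii), the first inequalities hold because $N_{\alpha'}$ and $Q_{\alpha'}$ are drawdown criteria. The second ones are trivial if $U$ is ruined. Otherwise write $Z=Z^{u+k}$, and take $\theta$ as in \eqref{eq:order} for $Z\preceq_{K,\eps}U+k$. Then
\begin{equation}\label{eq:match}
Z_t-k-\eps\le U_{\theta(t)}\le Z_t-k+K+\eps,\qquad |\bar U(\theta(t))-\bar Z(t)+k|\le\eps .
\end{equation}
Since $K\le(1-\alpha')k$, we obtain for $t\le t'$
\[
U_{\theta(t')}-\alpha'U_{\theta(t)}\le Z_{t'}-\alpha'Z_t+2\eps,\qquad
U_{\theta(t)}-\alpha'\bar U(\theta(t))\le Z_t-\alpha'\bar Z(t)+2\eps .
\]
Fix finitely many drawdowns of $Z$. For small $\eps$, the map $\theta$ sends them to drawdowns of $U$ in the same order. By \eqref{eq:match}, distinct running maxima remain distinct. This proves (iii).
\end{proof}

\begin{corollary}\label{cor:bounds}
Let $k=\max\{K+\chi/r,\ K/(1-\alpha)\}$. Let $\phi^*$ and $\phi_j^*$ be the probabilities in \eqref{eq:phi} under $\nu^*$. For $\alpha m<u\le m$, $u<u_s$ and $j\ge1$,
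\begin{gather}
\Phi(u+k,m+k)\le\phi(u,m)\le\phi^*(u,m)\le\Phi(u,m),\label{eq:sand}\\
\Phi_j(u+k)\le\phi_j(u)\le\phi_j^*(u)\le\Phi_j(u).\label{eq:sandj}
\end{gather}
The two ends of \eqref{eq:sand} differ by at most $k/(u-\alpha m)$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:cp}(i) and Lemma \ref{lem:Z}. The lower bounds are zero if $u+k\ge u_s$, so assume that $u+k<u_s$. The lower bound in \eqref{eq:sandj} follows from Theorem \ref{thm:cp}(iii). For \eqref{eq:sand}, suppose that the competitor has no drawdown. Then the stopped path $U$ is not ruined, and $U_t-\alpha(m\vee\bar U(t))$ has a positive minimum $a$. By \eqref{eq:match},
\[
Z_t-\alpha\big((m+k)\vee\bar Z(t)\big)\ge a+(1-\alpha)k-K-2\eps\ge a-2\eps
\]
for all $t$ and $\eps$. Hence $Z^{u+k}$, with past maximum $m+k$, has no drawdown. Lemma \ref{lem:Z} gives the bound.

By the concavity of $s$, the integrand in \eqref{eq:L} is at most $1/(y-\alpha(m\vee y))\le1/(u-\alpha m)$. It is also non-decreasing in $m$. Therefore $L_\alpha(u,m)-L_\alpha(u+k,m+k)\le k/(u-\alpha m)$, which proves the last assertion.
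\end{proof}

\section{Further discussions}\label{sec:5}

We first ask whether the tolerance $K$ is necessary. In Theorem \ref{thm:comp}, it cannot be reduced at all. To see this, take $s(y)=y-b$. Let $X$ rise at unit speed and jump down by $K$ at rate $1/K$, and stop it at $b$ or at its first jump. With probability $e^{-(b-u)/K}$, it reaches $b$ without any drawdown. The probability that no drawdown of $Z$ exceeds $a$ is $e^{-(b-u)/a}$. Hence a coupling with tolerance $a$ requires $a\ge K$.

In the insurance problem, one might still hope for a better strategy than $\nu^*$. The next result shows that, in general, the gain is at most a factor of two, even if any fixed extra capital is granted.

\begin{proposition}\label{prop:sharp}
Let $0\le a<1/2$ and $k\ge0$. There is a compound Poisson model with one class and claims of size $1$, so that $K=1$ and $\chi=0$, and there are two constant strategies, with the following property. Let $U^1$ and $U^2$ be their surplus processes, started from $2$ and stopped on leaving $(0,u_s-k)$. No admissible surplus $Y$ started from $2+k$ can be coupled with each $U^i$ so that $Y\preceq_aU^i+k$ whenever $U^i$ is not ruined.
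\end{proposition}

\begin{proof}
Fix $h\in(1/2,1-a)$ and put $a'=a+h<1$. Let claims arrive at a small rate $\lambda$. Use the expected value principle with $1+\eta_1=1/\lambda$, and take $c=1/2$, $r=\lambda$, $\mu=2\lambda$ and $\sigma=1$. Then $u_s=1/(2\lambda)$. With retention $h_t\in[0,1]$, the drift of the surplus between claims, at the level $y$, is $h_t-\frac12+\lambda y+\lambda\pi_t$. Let $U^1$ and $U^2$ use the retentions $1$ and $h$, respectively, with $\pi=0$. All estimates below are for $\lambda\to0$ and are uniform in $Y$.

For small $\lambda$ we have $(h-\frac12)\ln(1/\lambda)\ge1$, and then $\lambda^{U^i_t}$ is a supermartingale. Hence each $U^i$ is ruined with probability at most $\lambda^2$. Let
\[
A(w)=\sup\{\bar w(t)-w(t):\bar w(t)<w(0)+1\}
\]
be the largest drawdown before the path has risen by $1$. If there is no claim before time $2$, then $A(U^1)=0$. If there is at most one claim before time $(1+h)/(h-\frac12)$, then $A(U^2)\le h$. By \eqref{eq:order}, $Y\preceq_aU^i+k$ implies $A(Y)\le A(U^i)+a$. Thus, if both couplings exist,
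\begin{equation}\label{eq:two}
p:=\pr(A(Y)>a)\le2\lambda+\lambda^2,\qquad p':=\pr(A(Y)>a')=O(\lambda^2).
\end{equation}

Let $(h_t,\pi_t)$ be the strategy of $Y$. Define
\[
T=\inf\{t:\bar Y(t)\ge Y_0+1\},\qquad \tau=T\wedge\inf\{t:\bar Y(t)-Y_t>a\}.
\]
By Lemma \ref{lem:exit}, $\tau$ is finite. The time $T$ is predictable, so almost surely no claim occurs at $T$. A claim in $[0,\tau]$ with retention above $a$ must therefore occur at time $\tau<T$, and it forces $A(Y)$ to be at least that retention. The compensation formula gives
\begin{equation}\label{eq:comp}
\lambda\,\E\int_0^\tau\ind_{\{h_t>a\}}\,dt\le p,\qquad \lambda\,\E\int_0^\tau\ind_{\{h_t>a'\}}\,dt\le p'.
\end{equation}

Let $f(y)=(1-e^{-\lambda(y-Y_0)})/\lambda$ and $\lambda'=(4+k)\lambda$, and assume that $\lambda'<\frac12-a$. Before $\tau$, we have $Y_0-a\le Y\le3+k$. Claims lower $f(Y)$, and $\pi-\pi^2/2\le1/2$. Hence the drift of $f(Y)$ is at most
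\[
e^\lambda\big(h_t-\tfrac12+\lambda'\big)^+\le e^\lambda\Big[\big(a'-\tfrac12+\lambda'\big)\ind_{\{h_t>a\}}+\ind_{\{h_t>a'\}}\Big].
\]
The process $f(Y_{t\wedge\tau})$ is bounded, uniformly for small $\lambda$. By \eqref{eq:two} and \eqref{eq:comp},
\[
\E f(Y_\tau)\le\frac{e^\lambda}\lambda\Big[\big(a'-\tfrac12+\lambda'\big)p+p'\Big]\le2a'-1+o(1).
\]
On the other hand, $Y_\tau=Y_0+1$ on $\{A(Y)\le a\}$, an event of probability $1-p$. Hence $\E f(Y_\tau)=1-o(1)$. Since $a'<1$, this is a contradiction for small $\lambda$.
\end{proof}

We next consider the size of the extra capital when claims are unbounded.

\begin{remark}
Under the expected value principle, suppose that $K_l>0$ can be chosen with $(1+\eta_l)\Pi(x_l>K_l)=r$. Then \eqref{eq:K} gives
\[
K+\frac\chi r\le\sum_{l=1}^n\frac{\int x_l\ind_{\{x_l>K_l\}}\,d\Pi}{\Pi(x_l>K_l)} .
\]
Thus one large claim per class suffices as extra capital in Theorem \ref{thm:cp}(ii). Here a large claim is the mean claim above the level that is exceeded once every $(1+\eta_l)/r$ years.
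\end{remark}

\begin{remark}
In the usual diffusion scaling, the intensities are multiplied by $N$, the claims are divided by $\sqrt N$, and the loadings stay bounded. For bounded claims, $K$ and $k$ are then $O(N^{-1/2})$. This is the order obtained by Azcue et al.\ \cite{ALMY23} for the probability of drawdown in their model. For exponentially decaying tails, the choice $K_l=\text{const}\cdot N^{-1/2}\ln N$ gives $k=O(N^{-1/2}\ln N)$, so our pathwise bound loses a logarithm against their bound for that criterion. If $\int|x|^2d\Pi<\infty$, then for fixed $K_l=\gamma$ the scaled value of $\chi$ is at most a constant times $\int|x|^2\ind_{\{|x|>\gamma\sqrt N\}}d\Pi$, which tends to zero. Hence finite variance is enough to make both $K$ and $k$ vanish in the limit.
\end{remark}

\section{Some properties and a numerical example}\label{sec:6}

By \eqref{eq:star}, the treaty at the level $y$ solves a static convex problem with $\vartheta=R(y)$. Optimality conditions for such problems are known; see Guerra and Moura \cite{GM21} for general dependence. We record them for the common shock model.

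\begin{proposition}\label{prop:form}
Consider the common shock model with $\Lambda=0$. A treaty with $G(\vartheta,\mH)<\infty$ minimizes $G(\vartheta,\cdot)$ if and only if, for each $l$ and almost every claim size $z$, we have $\mH_l(z)=z\wedge h_l(z)^+$, where $h_l$ is as follows.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i)] In the diffusion model,
\[
h_l(z)=\frac1{\vartheta+2\Lambda_l}\Big(\eta_l+2\Lambda_lz-\frac{\vartheta\lambda}{\lambda+\lambda_l}\sum_{j\ne l}\E\mH_j(C_j)\Big).
\]
\item[(ii)] In the compound Poisson model, $h_l(z)$ is the unique root $h$ of
\[
\Big(\lambda_l+\lambda\prod_{j\ne l}\E e^{\vartheta\mH_j(C_j)}\Big)e^{\vartheta h}=(\lambda+\lambda_l)\big(1+\eta_l+2\Lambda_l(z-h)\big).
\]
\end{itemize}
\end{proposition}

\begin{proof}
Fix all components except $\mH_l$. By independence, $G$ equals a constant plus $\E\,\zeta_l(C_l,\mH_l(C_l))$, where $\zeta_l(z,\cdot)$ is strictly convex and has its minimum over $\R$ at $h_l(z)$. Minimizing over $[0,z]$ gives necessity. Conversely, suppose that the conditions hold. The tangent inequality for the convex integrand of $G$ gives, for any treaty $\mH'$,
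\[
G(\vartheta,\mH')-G(\vartheta,\mH)\ge\sum_l\E\Big[\big(\mH_l'(C_l)-\mH_l(C_l)\big)\,\partial_h\zeta_l\big(C_l,\mH_l(C_l)\big)\Big]\ge0 .\qedhere
\]
\end{proof}

Under the expected value principle, $h_l$ is constant, so $\nu^*$ buys excess-of-loss reinsurance in both models. If $\eta_l=\Lambda_l=0$ for all $l$ and $\Lambda>0$, pointwise minimization in the diffusion model gives the quota share $\mH_l(z)=2\Lambda z/(2\Lambda+\vartheta)$, for any $\Pi$. These are the two forms found by Han and Liang \cite{HL20}, and Theorem \ref{thm:diff} shows that they are optimal for all drawdown criteria. Part (i) also covers two cases left open there: different variance loadings, and $n\ge3$ classes under the expected value principle with the constraint $0\le\mH_l(z)\le z$.

\begin{example}
Consider the compound Poisson common shock model with $n=2$, $\lambda_1=\lambda_2=300$ and $\lambda=200$. Let the claims have any distributions on $[1,2]$, so that $K=4$ and $\chi=0$. Use the expected value principle with $\eta_1=\eta_2=0.071$, and take $\kappa=35$, $r=0.05$, $\mu=0.1$ and $\sigma=0.2$. Then $u_s=700$.

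As long as the retention $d$ is at most $1$, Proposition \ref{prop:form}(ii) reads $300q+200q^2=535.5$ for $q=e^{\vartheta d}$. Thus $q=1.05$, and
\[
g(\vartheta)=35-\frac\Gamma\vartheta,\qquad \Gamma=\Delta+1071\ln1.05-50.5\approx1.7855 .
\]
Hence $R(y)=\Gamma/(35-0.05y)$. Both classes use the retention $d(y)\approx0.001366\,(700-y)$, which is indeed below $1$ on $[0,700]$, and the investment is $\pi^*(y)\approx0.0350\,(700-y)$.

For $\alpha=0$, we obtain $\Phi(u,m)=(1-u/700)^{1+\Gamma/r}$. By \eqref{eq:sand}, the minimum probability of ruin from $u=80$ lies between $0.0091$ and $0.0117$. By Theorem \ref{thm:cp}(iii), an insurer that starts from $88$ and follows this linear rule has stochastically fewer $\alpha$-drawdowns than any insurer that starts from $80$, jointly for all $\alpha\le1/2$.
\end{example}

\section{Conclusions}\label{sec:7}

The agreement between the optimal strategies for ruin and for drawdown comes from an order on paths. In the diffusion model, the path of every surviving insurer contains a copy of the optimal path, so one strategy minimizes all drawdown criteria in stochastic order. In the compound Poisson model, maximizing the local adjustment coefficient achieves the same up to an explicit tolerance and explicit extra capital, for any number of dependent classes. A tolerance of this order cannot be avoided in general.

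The order ignores calendar time, and some restriction of this kind is necessary: over a random lifetime, the optimal strategies for ruin and for drawdown differ \cite{ABY16b}. We have also used the absence of upward jumps. It remains open to treat assets that jump upward, and to find the best tolerance for bounded claims, which lies between $K/2$ and $K$.

\end{document}
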